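# CONJUGATE GRADIENT PROPERTIES OF THE DAVIDON METHOD FOR NON-QUADRATIC CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Myers showed that, for a quadratic function and exact line searches, the Davidon and conjugate gradient methods search along the same lines. This theorem is extended to every twice continuously differentiable function $f$ with a positive definite Hessian and a minimum point. The Davidon directions are explicit linear images of the conjugate gradient directions of a quadratic in more variables. That quadratic depends on the run, and its Hessian is given in terms of the Hessians of $f$.

The orthogonality behind this equivalence yields the main result. Suppose that, on the initial level set, $\mu I\le A\le\nabla^2f\le\chi A$ for some fixed matrix $A$, and $\nabla^2 f\le LI$. Put $\kappa=L/\mu$. With exact searches, initial matrix $I/L$ and no restarts, the Davidon method reduces the error in $f$ by a factor $\varepsilon\le1/2$ within $O((\chi^{1/4}\sqrt\kappa+\chi^{3/2})\log(1/\varepsilon))$ steps, in any dimension. For bounded $\chi$ this is the order required by the conjugate gradient method on quadratics. For the BFGS method with Wolfe searches and fixed Wolfe constants, the bound is $O((\sqrt\kappa+\chi)\log(1/\varepsilon))$.

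## INTRODUCTION

Let $f$ be twice continuously differentiable on $\mathbb R^n$, with a positive definite Hessian and a minimum point $h$. Let $x_0$ be a starting point and $S=\{x:f(x)\le f(x_0)\}$. Arithmetic is exact throughout.

When $f$ is quadratic, Myers (Ref. 1) proved that the directions of the Davidon method (Refs. 2, 3) are positive multiples of those of the conjugate gradient method (Ref. 4). The Davidon method therefore needs only $O(\sqrt\kappa\log(1/\varepsilon))$ steps on a quadratic with condition number $\kappa$. The theorem has since been extended to other updates, to preconditioning and to indefinite quadratics (Refs. 5–8).

Less is known when $f$ is not quadratic. With exact searches, the Davidon and BFGS methods still generate the same points (Ref. 9). They can be read as a conjugate gradient method whose preconditioner changes at each step (Ref. 6). Powell proved convergence (Refs. 10, 11), and explicit global rates appear in References 12–14. The bounds there that are independent of $n$ are of order at least $\kappa\log(1/\varepsilon)$, as for steepest descent. The guaranteed onset of the faster rates depends on $n$.

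This paper first extends the equivalence itself to non-quadratic $f$. It then shows that the order $\sqrt\kappa$ persists globally, for a suitably scaled initial matrix, when $\chi$ is bounded in the hypothesis

$$\mu I\le A\le\nabla^2f(x)\le\chi A\qquad\text{for all }x\in S \tag{1}$$

Here $\mu>0$, the symmetric matrix $A$ is not known to the algorithm, and inequalities between matrices refer to quadratic forms. To the writer's knowledge, no such global bound has been proved for the unmodified methods.

The number $\chi$ measures the departure from a quadratic and need not be near one. For example, let $f(x)=\sum_j\phi_j(a_j^Tx)$, where the $a_j$ span $\mathbb R^n$ and $1\le\phi_j''\le\chi$. Then (1) holds with $A=\sum_j a_ja_j^T$, however ill-conditioned this matrix is. Every function with $\mu I\le\nabla^2f\le LI$ satisfies (1) with $A=\mu I$ and $\chi=L/\mu$.

Several ideas are borrowed. Representing a recurrence as an exact one in a larger space is due to Greenbaum (Ref. 15), in the study of rounding errors. The isometries in Theorem 3 are a device of Sheffield, developed by Paige (Ref. 16). The factorization (8) is a form of the expansion of the BFGS matrix in Reference 17. The determinant estimate adapts Powell's (Ref. 11). The use of orthogonal gradients to obtain the order $\sqrt\kappa$ goes back to Nemirovski and Yudin (Ref. 18), whose methods enforce the required orthogonality by subspace searches.

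## THE ALGORITHMS REVIEWED

Consider $K$ steps, with $x_i\ne h$ for $i<K$, and write

$$g_i=\nabla f(x_i),\qquad s_i=x_{i+1}-x_i,\qquad y_i=g_{i+1}-g_i,\qquad D_i=s_i^Ty_i$$

$$w_i=x_i-h,\qquad \tau_i=g_i^Tw_i,\qquad E_i=f(x_i)-f(h),\qquad d_i=E_i-E_{i+1}$$

Convexity gives $\tau_i\ge E_i$. For $i<K$, let $G_i$ be the average of the Hessian over the segment from $x_i$ to $x_{i+1}$. Then $y_i=G_is_i$ and $D_i>0$.

The Davidon method searches along $-p_i$, where

$$p_i=H_ig_i,\qquad H_0=I,\qquad H_{i+1}=H_i+\frac{s_is_i^T}{D_i}-\frac{H_iy_iy_i^TH_i}{y_i^TH_iy_i} \tag{2}$$

The BFGS method searches along $-q_i$, where

$$q_i=M_ig_i,\qquad M_0=I,\qquad M_{i+1}=P_iM_iP_i^T+\frac{s_is_i^T}{D_i},\qquad P_i=I-\frac{s_iy_i^T}{D_i} \tag{3}$$

Note that $P_is_i=0$. Put $\gamma_i=g_i^TM_ig_i$. The matrices $M_i$ are positive definite, and the standard inverse and determinant formulas (Ref. 19) read

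$$M_{i+1}^{-1}=M_i^{-1}-\frac{g_ig_i^T}{\gamma_i}+\frac{y_iy_i^T}{D_i},\qquad \frac{\det M_{i+1}}{\det M_i}=\frac{(g_i^Ts_i)^2}{\gamma_iD_i} \tag{4}$$

Starting either method with $\sigma I$ gives the same points as applying it to $\sigma f$ and starting with $I$. The initial matrix is therefore $I$ in all the theorems.

The conjugate gradient method, applied to a quadratic whose successive gradients are $\hat g_i$, makes exact searches along $-r_i$, where

$$r_0=\hat g_0,\qquad r_i=\hat g_i+\frac{|\hat g_i|^2}{|\hat g_{i-1}|^2}\,r_{i-1} \tag{5}$$

Two cases are treated. Under (1), each has two constants attached to it.

**Case E** is the Davidon method with exact searches, so that $g_{i+1}^Ts_i=0$. Its constants are

$$\theta=1+\sqrt\chi,\qquad \nu=(\chi-1)^2/\chi$$

**Case W** is the BFGS method with any steps satisfying the Wolfe conditions $d_i\ge c_1|g_i^Ts_i|$ and $g_{i+1}^Ts_i\ge c_2\,g_i^Ts_i$, where $0<c_1<c_2<1$. Its constants are

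$$\theta=\frac1{c_1(1-c_2)},\qquad \nu=\chi$$

The first lemma is a special case of Dixon's theorem (Ref. 9). It is proved here to identify the scalars.

**Lemma 1:** *In Case E, form $M_i$ by (3) along the Davidon iterates. Then $p_i=\alpha_iq_i$ for $i<K$, where*

$$\alpha_0=1,\qquad \alpha_{i+1}=\frac{\alpha_i\gamma_i}{\gamma_{i+1}+\alpha_i\gamma_i}>0 \tag{6}$$

*Proof.* It suffices to show by induction that $H_i=M_i-(1-\alpha_i)q_iq_i^T/\gamma_i$. This holds for $i=0$. If it holds for $i$, then $q_i$ is parallel to $s_i$, so $P_iq_i=0$ and $P_iH_i=P_iM_i$. Expanding the products shows that (2) can be written

$$H_{i+1}=P_iH_iP_i^T+\frac{s_is_i^T}{D_i}-\frac{(P_iH_iy_i)(P_iH_iy_i)^T}{y_i^TH_iy_i}$$

The first two terms add up to $M_{i+1}$. The exact search gives $P_i^Tg_{i+1}=g_{i+1}$, and hence

$$P_iH_iy_i=P_iM_ig_{i+1}=q_{i+1},\qquad \gamma_{i+1}=g_{i+1}^TM_ig_{i+1},\qquad y_i^TH_iy_i=\gamma_{i+1}+\alpha_i\gamma_i$$

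This completes the induction. ∎

Thus $s_i$ is a negative multiple of $q_i$ in both cases, and (4) applies to both. The next lemma collects standard line search estimates (compare Refs. 12, 13).

**Lemma 2:** *Assume (1). In Case E, for $i<K$,*

$$\frac{D_i}{1+\sqrt\chi}\le d_i\le\frac{\sqrt\chi\,D_i}{1+\sqrt\chi} \tag{7}$$

*The same inequalities hold for $i\le K$ with $\tau_i,E_i$ in place of $D_i,d_i$. In both cases, $(g_i^Ts_i)^2/D_i\le\theta d_i$.*

*Proof.* Let $\phi(t)=f(x_i+ts_i)$. In Case E, $\phi'(1)=0$, so $D_i=\int_0^1\phi''dt$ and $d_i=\int_0^1t\phi''dt$. By (1), $m\le\phi''\le\chi m$ with $m=s_i^TAs_i$. For $t_0=1/(1+\sqrt\chi)$,

$$\int_0^1(t-t_0)\phi''\,dt\ge\frac m2\left[(1-t_0)^2-\chi t_0^2\right]=0$$

This is the lower bound in (7), and replacing $t$ by $1-t$ gives the upper bound. The segment from $x_i$ to $h$ is handled in the same way.

The last assertion follows in Case E from $|g_i^Ts_i|=D_i$. In Case W it follows from $D_i\ge(1-c_2)|g_i^Ts_i|$ and $d_i\ge c_1|g_i^Ts_i|$. ∎

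## ORTHOGONALITY OF THE LIFTED GRADIENTS

The argument of Reference 1 rests on the mutual orthogonality of the gradients, which generally fails for non-quadratic $f$. It can be restored by adding one coordinate for each step.

Let $e_0,\dots,e_{K-1}$ be the last $K$ coordinate vectors of $\mathbb R^{n+K}$. Define $n\times(n+K)$ matrices $F_i$ and lifted gradients $\hat g_i$ by

$$F_0=[\,I\ \ 0\,],\qquad F_{i+1}=P_iF_i+\frac{s_ie_i^T}{\sqrt{D_i}},\qquad \hat g_i=F_i^Tg_i \tag{8}$$

**Theorem 1:** *In both cases, $F_i\hat g_i=q_i$, and $F_j\hat g_i=0$ for $i<j\le K$. The vectors $\hat g_0,\dots,\hat g_K$ are mutually orthogonal, with $|\hat g_i|^2=\gamma_i$.*

*Proof.* By (8), $F_ie_j=0$ and $e_j^T\hat g_i=0$ for $j\ge i$. Comparing (8) with (3) then gives $F_iF_i^T=M_i$. Hence $F_i\hat g_i=q_i$ and $|\hat g_i|^2=\gamma_i$.

Since $q_i$ is parallel to $s_i$, we have $F_{i+1}\hat g_i=P_iq_i=0$. Further applications of (8) give $F_j\hat g_i=0$ for all $j>i$. Therefore $\hat g_j^T\hat g_i=g_j^TF_j\hat g_i=0$. ∎

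## EQUIVALENCE WITH THE CONJUGATE GRADIENT METHOD ON AN ASSOCIATED QUADRATIC

Let $G_K$ be the average of the Hessian over the segment from $x_K$ to $h$, so that $g_K=G_Kw_K$. For $1\le i\le K$, let $V_i$ be the least number such that

$$\exp(-V_i)\,G_{i-1}\le G_i\le\exp(V_i)\,G_{i-1}$$

Put $V=V_1+\dots+V_K$, and define

$$\hat A_0=\begin{pmatrix}G_0&0\\0&I\end{pmatrix},\qquad \hat A=\hat A_0+\sum_{i=1}^KF_i^T(G_i-G_{i-1})F_i \tag{9}$$

**Theorem 2:** *In Case E,*

$$\exp(-V)\,\hat A_0\le\hat A\le\exp(V)\,\hat A_0 \tag{10}$$

*Apply the conjugate gradient method to $\hat f(\xi)=\frac12\xi^T\hat A\xi$, starting where the gradient is $(g_0,0)$. Its gradients are $\hat g_0,\dots,\hat g_K$, and its directions satisfy*

$$p_i=\alpha_iF_ir_i\qquad 0\le i<K \tag{11}$$

*with the positive scalars (6). If (1) holds, its function values $\hat f_i$ satisfy*

$$\frac{2}{1+\sqrt\chi}\,\hat f_i\le E_i\le\frac{2\sqrt\chi}{1+\sqrt\chi}\,\hat f_i\qquad 0\le i\le K \tag{12}$$

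*Proof.* The exact search gives $\hat g_{i+1}=F_i^Tg_{i+1}$. Thus $\hat y_i=\hat g_{i+1}-\hat g_i$ equals $F_i^Ty_i$. Since $P_i^TG_is_i=0$ and $P_i^TG_iP_i=G_i-y_iy_i^T/D_i$,

$$F_i^TG_iF_i+e_ie_i^T=\frac{\hat y_i\hat y_i^T}{D_i}+F_{i+1}^TG_iF_{i+1}\qquad\text{by (8)} \tag{13}$$

Consider the matrices

$$\hat A_i=\sum_{j<i}\frac{\hat y_j\hat y_j^T}{D_j}+F_i^TG_iF_i+\sum_{j\ge i}e_je_j^T\qquad 0\le i\le K$$

For $i=0$ this agrees with (9). By (13), $\hat A_i$ is obtained from the formula for $\hat A_{i+1}$ by replacing $G_{i+1}$ with $G_i$. Summing the differences gives $\hat A_K=\hat A$. All the terms in the formula are positive semi-definite, so

$$\exp(-V_{i+1})\,\hat A_i\le\hat A_{i+1}\le\exp(V_{i+1})\,\hat A_i$$

This proves (10). In particular, $\hat A$ is positive definite.

For $i<K$, the vectors $r_i=\gamma_i\sum_{j\le i}\hat g_j/\gamma_j$ satisfy (5). By Theorem 1, $F_Kr_i=0$, and $\hat g_j^Tr_i$ equals $\gamma_i$ for $j\le i$ and zero for $j>i$. Hence $\hat y_j^Tr_i$ equals $-\gamma_i$ for $j=i$ and zero otherwise. The formula for $\hat A_K$ now gives $\hat Ar_i=-\gamma_i\hat y_i/D_i$, that is,

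$$\hat g_{i+1}=\hat g_i-\frac{D_i}{\gamma_i}\hat Ar_i$$

Because $\hat g_{i+1}^Tr_i=0$, this is an exact search for $\hat f$ along $-r_i$. So the $\hat g_i$ and $r_i$ are those of the conjugate gradient method. Theorem 1 gives $F_ir_i=q_i$, and (11) follows from Lemma 1.

Step $i$ lowers $\hat f$ by $D_i/2$. To find $\hat f_K$, let $T$ be the square matrix obtained by stacking $F_K,\hat y_0^T,\dots,\hat y_{K-1}^T$. Then

$$\hat A=T^T\operatorname{diag}(G_K,D_0^{-1},\dots,D_{K-1}^{-1})\,T,\qquad \hat g_K=T^T(g_K,0)$$

Thus $T$ is invertible, and $2\hat f_K=\hat g_K^T\hat A^{-1}\hat g_K=g_K^TG_K^{-1}g_K=\tau_K$. Consequently

$$2\hat f_i=D_i+\dots+D_{K-1}+\tau_K$$

Since $E_i=d_i+\dots+d_{K-1}+E_K$, Lemma 2 gives (12). ∎

Suppose that $f$ is quadratic. The sum in (9) vanishes, so the $r_i$ are the ordinary conjugate gradient directions of $f$, followed by zeros. If the first $i$ steps of the two methods agree, conjugacy shows that $P_0,\dots,P_{i-1}$ leave the $i$-th conjugate gradient direction unchanged. By induction, (11) becomes $p_i=\alpha_ir_i$. This is Theorem 2 of Reference 1, with the same scalars.

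## A GEOMETRIC BOUND FOR THE LIFTED GRADIENTS

The quantity $V$ accumulates along the run, so (10) alone does not give a good global rate. That rate comes from an inequality in which $V$ does not appear.

For a positive definite $A$, write $|v|_A^2=v^TAv$ and $|v|_*^2=v^TA^{-1}v$, and put

$$u_i=\frac{s_i}{|s_i|_A},\qquad \eta_i=\frac{y_i}{\sqrt{D_i}}-Au_i$$

The departure of step $i$ from an exact search on a quadratic with Hessian $A$ is measured by any number $\nu_i$ such that

$$|\eta_i|_*\le\sqrt{\nu_i},\qquad \frac{|y_i^Tw_{i+1}|}{\sqrt{D_i}}\le\frac32\sqrt{\nu_i}\;|w_{i+1}|_A \tag{14}$$

**Lemma 3:** *Under (1), the inequalities (14) hold with $\nu_i=\nu$ in both cases.*

*Proof.* The vectors $u_i$ and $y_i/\sqrt{D_i}$ are unchanged when $s_i$ and $y_i$ are multiplied by the same positive number. In estimating $\eta_i$ we may therefore take $|s_i|_A=1$.

From $A\le G_i\le\chi A$ we get $G_iA^{-1}G_i\le(1+\chi)G_i-\chi A$, and so $|y_i|_*^2\le(1+\chi)D_i-\chi$. Hence

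$$|\eta_i|_*^2=\frac{|y_i|_*^2}{D_i}-2\sqrt{D_i}+1\le2+\chi-\frac\chi{D_i}-2\sqrt{D_i}\le\chi-2+\frac1\chi$$

The last step holds because the four numbers $\chi/D_i,\sqrt{D_i},\sqrt{D_i},1/\chi$ have product one, and hence sum at least four. The right side equals $(\chi-1)^2/\chi\le\chi$. This proves the first inequality in both cases.

In Case W, the Cauchy–Schwarz inequality for $G_i$ gives $|y_i^Tw_{i+1}|\le\sqrt{\chi D_i}\,|w_{i+1}|_A$.

In Case E, write $g_{i+1}=Gw_{i+1}$, where $G$ is the average Hessian between $h$ and $x_{i+1}$. Then $u_i^TGw_{i+1}=0$, so

$$|u_i^TAw_{i+1}|=\left|u_i^T\left(A-\frac{2G}{1+\chi}\right)w_{i+1}\right|\le\frac{\chi-1}{\chi+1}|w_{i+1}|_A\le\frac{\sqrt\nu}2|w_{i+1}|_A$$

Adding $|\eta_i^Tw_{i+1}|\le\sqrt\nu\,|w_{i+1}|_A$ gives the second inequality. ∎

**Theorem 3:** *In either case, let $A\ge\mu I$ with $0<\mu\le1$, and let (14) hold for $i<K$. Divide $\{0,\dots,K-1\}$ into intervals $I_1,\dots,I_\ell$, some possibly empty. Let $\rho_b>0$ satisfy $|w_i|_A^2\le\rho_b$ for $i\in I_b$. Then*

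$$\left(\sum_{b=1}^{\ell}\frac1{\rho_b}\sum_{i\in I_b}\frac{\tau_i^2}{\gamma_i}\right)^{1/2}\le\sqrt{\frac\ell\mu}+\frac72\left(\sum_{i<K}\nu_i\right)^{1/2} \tag{15}$$

*Proof.* For each interval, a vector $\xi$ will be constructed whose inner products with the lifted gradients of that interval are the numbers $\tau_i$. Two preparations are needed.

First, let $z_0,\dots,z_m$ be vectors in $\mathbb R^n$ such that each $z_{j+1}-z_j$ is a multiple of $s_j$. Suppose that $\xi\in\mathbb R^{n+K}$ satisfies

$$F_0\xi=z_0,\qquad e_j^T\xi=\frac{y_j^Tz_{j+1}}{\sqrt{D_j}}\quad(j<m) \tag{16}$$

Then $F_j\xi=z_j$ for all $j\le m$. Indeed, $P_jz_j=P_jz_{j+1}$, so induction gives

$$F_{j+1}\xi=P_jz_{j+1}+(I-P_j)z_{j+1}=z_{j+1}\qquad\text{by (8)}$$

Second, let $Q_j=I-u_ju_j^TA$, which is the $A$-orthogonal projection along $s_j$. Define $(n+K)\times n$ matrices by

$$W_0=\begin{pmatrix}A^{1/2}\\0\end{pmatrix},\qquad W_{j+1}=W_jQ_j+e_ju_j^TA$$

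We have $W_j^Te_i=0$ for $i\ge j$, and $Q_j^TAQ_j+Au_ju_j^TA=A$. Induction then gives

$$W_j^TW_j=A,\qquad W_j^TW_a=AQ_j\cdots Q_{a-1}\quad(j<a) \tag{17}$$

Put $\zeta_j=W_{j+1}A^{-1}\eta_j$ and $X=\sum_{j<K}e_j\zeta_j^T$. By (14) and (17), $|\zeta_j|^2\le\nu_j$. The Frobenius norm of $X$ therefore satisfies

$$\|X\|_F^2\le\sum_{j<K}\nu_j \tag{18}$$

The same matrix $X$ will serve for every interval.

Now fix a non-empty interval $I_b=\{a,\dots,m\}$. Take $z_j=w_j$ for $a\le j\le m$, and define $z_j=Q_jz_{j+1}$ backward for $j<a$. Each $z_{j+1}-z_j$ is a multiple of $s_j$. Set

$$\xi'=(z_0,0)+\sum_{j<a}(u_j^TAz_{j+1})\,e_j,\qquad \xi''=XW_aw_a$$

The theorem of Pythagoras gives

$$|z_0|_A^2+\sum_{j<a}(u_j^TAz_{j+1})^2=|w_a|_A^2$$

Since $A\ge\mu I$ and $\mu\le1$, it follows that $|\xi'|^2\le\rho_b/\mu$.

For $j<a$,

$$e_j^T\xi''=\eta_j^TQ_{j+1}\cdots Q_{a-1}w_a=\eta_j^Tz_{j+1}\qquad\text{by (17)}$$

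where an empty product is the identity. So $\xi'+\xi''$ satisfies the first condition in (16), and the second for $j<a$.

Let $\xi'''$ be the combination of $e_a,\dots,e_{m-1}$ for which $\xi=\xi'+\xi''+\xi'''$ satisfies the remaining conditions. Its coordinates obey

$$|e_j^T\xi'''|\le\frac{|y_j^Tw_{j+1}|}{\sqrt{D_j}}+|\zeta_j^TW_aw_a|\le\frac52\sqrt{\nu_j\rho_b}\qquad\text{by (14) and (17)}$$

For $i\in I_b$ we now have $F_i\xi=w_i$, and hence $\hat g_i^T\xi=\tau_i$. Let $\Pi_b$ be the orthogonal projection onto the span of these $\hat g_i$. By Theorem 1,

$$\left(\frac1{\rho_b}\sum_{i\in I_b}\frac{\tau_i^2}{\gamma_i}\right)^{1/2}=\frac{|\Pi_b\xi|}{\sqrt{\rho_b}}\le\frac1{\sqrt\mu}+\|\Pi_bX\|_F+\frac52\left(\sum_{j\in I_b}\nu_j\right)^{1/2}$$

Again by Theorem 1, the projections $\Pi_b$ have mutually orthogonal ranges. Therefore $\sum_b\|\Pi_bX\|_F^2\le\|X\|_F^2$. Taking the Euclidean norm over $b$ and using (18) gives (15). ∎

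## THE CONJUGATE GRADIENT RATE FOR NON-QUADRATIC FUNCTIONS

Let $U$ be a symmetric matrix with $\nabla^2f\le U$ on $S$, and let $\lambda_1\ge\dots\ge\lambda_n$ be its eigenvalues. For any $L>0$, put

$$J=\sum_{j=1}^n\max\left\{0,\ \log_2\frac{\lambda_j}{L}\right\}$$

If $\nabla^2f\le LI$ on $S$, one may take $U=LI$ and $J=0$.

**Theorem 4:** *Assume (1) with $\mu\le1$. In either case, with its constants $\theta$ and $\nu$, put*

$$\Theta=6\sqrt{\frac{\theta(1+L)}{\mu}}+98\,\theta\,\nu\,(1+L) \tag{19}$$

*For every positive integer $\ell$,*

$$f(x_K)-f(h)\le2^{-\ell}\,[f(x_0)-f(h)]\qquad\text{whenever }K>\max\{J,\ \Theta\ell\}$$

*Proof.* Suppose that $K>J$ and $E_K>2^{-\ell}E_0$. It must be shown that $K\le\Theta\ell$.

Let $U_1$ be obtained from $U$ by raising to $L$ every eigenvalue below $L$. Then $\det(U_1/L)=2^J$. Let $Y$ have the columns $U_1^{-1/2}y_i/\sqrt{D_i}$, $i<K$. Since $G_i\le U_1$, each column has length at most one. By (4),

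$$\det M_K^{-1}\le\det\left(I+\sum_{i<K}\frac{y_iy_i^T}{D_i}\right)=\det U_1\,\det(U_1^{-1}+YY^T)\le2^J\det(I+LY^TY)$$

Hadamard's inequality bounds the last determinant by $(1+L)^K$. The determinant formula in (4) then gives

$$\prod_{i<K}\frac{(g_i^Ts_i)^2}{\gamma_iD_i}\ge2^{-J}(1+L)^{-K} \tag{20}$$

Put $c=2\theta(1+L)$. Since $K>J$, Lemma 2 yields $\prod_{i<K}(d_i/\gamma_i)\ge c^{-K}$.

Next apply Theorem 3 to the intervals

$$I_b=\{\,i<K:\ 2^{-b}E_0<E_i\le2^{1-b}E_0\,\}\qquad b=1,\dots,\ell \tag{21}$$

with $\rho_b=2^{2-b}E_0$. For $i\in I_b$, hypothesis (1) gives $|w_i|_A^2\le2E_i\le\rho_b\le4E_i$. Using $\tau_i\ge E_i$ and Lemma 3,

$$\left(\sum_{i<K}\frac{E_i}{\gamma_i}\right)^{1/2}\le2\sqrt{\frac\ell\mu}+7\sqrt{K\nu} \tag{22}$$

Also,

$$\sum_{i<K}\frac{d_i}{E_i}\le\sum_{i<K}\ln\frac{E_i}{E_{i+1}}\le\ell \tag{23}$$

The inequality of the arithmetic and geometric means, followed by the Cauchy–Schwarz inequality, gives

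$$\frac K{\sqrt c}\le\sum_{i<K}\sqrt{\frac{d_i}{\gamma_i}}\le\sqrt\ell\left(2\sqrt{\frac\ell\mu}+7\sqrt{K\nu}\right)\qquad\text{by (22) and (23)}$$

Since $7\sqrt{c\nu\ell K}\le K/2+49c\nu\ell/2$, we obtain

$$K\le\left(4\sqrt{c/\mu}+49c\nu\right)\ell\le\Theta\ell$$

as required. ∎

Suppose now that (1) holds and $\nabla^2f\le LI$ on $S$, and put $\kappa=L/\mu$. Starting with the matrix $I/L$ amounts to applying Theorem 4 to $f/L$. Then $J=0$ and $\Theta=6\sqrt{2\theta\kappa}+196\,\theta\nu$. The number of steps needed for a reduction by $\varepsilon\le1/2$ is therefore

$$O\!\left((\chi^{1/4}\sqrt\kappa+\chi^{3/2})\log\frac1\varepsilon\right)\ \text{ in Case E},\qquad O\!\left((\sqrt\kappa+\chi)\log\frac1\varepsilon\right)\ \text{ in Case W}$$

The implied constant is absolute in Case E and depends only on $c_1,c_2$ in Case W.

For $\chi=\kappa$ these expressions give the known orders $\kappa^{3/2}$ and $\kappa$ (Refs. 12–14). For bounded $\chi$ and $\kappa\ge4$, the order $\sqrt\kappa\log(1/\varepsilon)$ cannot be improved uniformly in $n$. The class contains the quadratics, on which this order is necessary for methods that stay in the span of the observed gradients (Ref. 18).

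The theorem also retains the conjugate gradient method's insensitivity to a few large eigenvalues. Take $U=\chi A$, choose $0\le r<n$, and start with the matrix $I/\lambda_{r+1}$. Apply the theorem to $f/\lambda_{r+1}$ with $L=1$. For bounded $\chi$ and fixed Wolfe constants, the number of steps is

$$O\!\left(r\log\frac{\lambda_1}{\lambda_{r+1}}+\sqrt{\frac{\lambda_{r+1}}{\lambda_n}}\,\log\frac1\varepsilon\right)$$

## FUNCTIONS WITH A LIPSCHITZ HESSIAN

When the Hessian is Lipschitz continuous, the departure from a quadratic affects the bound only through a term independent of the required accuracy. In this section $C$ denotes absolute constants.

**Theorem 5:** *Suppose that $\mu I\le\nabla^2f\le LI$ on $S$, with $0<\mu\le1\le L$, and that $\nabla^2f$ has Lipschitz constant $L_2$ on $S$ in the spectral norm. Put $\kappa=L/\mu$ and $\omega=L_2\sqrt{2E_0}/\mu^{3/2}$. In Case E, for every positive integer $\ell$, we have $E_K\le2^{-\ell}E_0$ whenever*

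$$K>9\sqrt\kappa\,\ell+C\omega(1+\omega)^4\left(\sqrt\kappa+\frac{L^2}{\sqrt\kappa}\right) \tag{24}$$

*Moreover, for every $K$, the number $V$ in Theorem 2 is at most $C\omega(1+\omega)^3(\sqrt\kappa+L)$.*

*Proof.* Take $A=\nabla^2f(h)$ and $\delta_i=\omega\sqrt{E_i/E_0}$. On the level set of $x_i$ we have $|x-h|\le\sqrt{2E_i/\mu}$, and hence $\|\nabla^2f-A\|\le\mu\delta_i$. Both matrices are at least $\mu I$, so on that set

$$\frac{A}{1+\delta_i}\le\nabla^2f\le(1+\delta_i)A \tag{25}$$

Thus (1) holds on that set with the matrix $A/(1+\delta_i)$, the lower bound $\mu/(1+\delta_i)$, and $\chi=(1+\delta_i)^2$. The corresponding constants are $\theta=2+\delta_i$ and $\nu\le4\delta_i^2$.

Using these data with $i=0$ in Theorem 4 gives $E_i\le2^{1-i/\Theta}E_0$ for all $i$, where $1\le\Theta\le C(1+\omega)^3(\sqrt\kappa+L)$. Summing geometric series over the whole run,

$$\sum_i\delta_i\le C\omega\Theta,\qquad \sum_i\delta_i^2\le C\omega^2\Theta \tag{26}$$

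By (25), $V_i\le\delta_{i-1}+\delta_i$. This proves the assertion about $V$.

For step $i$, the proofs of Lemmas 2 and 3 use only the level set of $x_i$. They may therefore be applied with the matrix $A/(1+\delta_i)$. Replacing this matrix by $A$ changes $\eta_i$ by a vector whose norm $|\cdot|_*$ is $1-(1+\delta_i)^{-1/2}\le\delta_i$. The replacement also decreases the norm $|\cdot|_*$ and increases the norm $|\cdot|_A$. Hence (14) holds for $A$ with $\nu_i=9\delta_i^2$.

Suppose that $E_K>2^{-\ell}E_0$ and $K\ge2\sum_i\delta_i$. Use the intervals (21), with

$$\rho_b=\left(1+\omega\,2^{(1-b)/2}\right)2^{2-b}E_0$$

For $i\in I_b$, inequality (25) gives $|w_i|_A^2\le2(1+\delta_i)E_i\le\rho_b\le4(1+2\delta_i)E_i$. Theorem 3, (23) and the Cauchy–Schwarz inequality now give

$$\sum_{i<K}\sqrt{\frac{d_i}{(1+2\delta_i)\gamma_i}}\le\sqrt\ell\left(2\sqrt{\frac\ell\mu}+21\Big(\sum_i\delta_i^2\Big)^{1/2}\right) \tag{27}$$

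By (20) with $J=0$ and Lemma 2,

$$\prod_{i<K}\frac{(2+\delta_i)d_i}{\gamma_i}\ge(2L)^{-K}$$

Furthermore, $(2+\delta_i)(1+2\delta_i)\le2\exp(5\delta_i/2)$ and $\exp(5/8)<2$. The geometric mean of the terms on the left of (27) is therefore at least $1/(4\sqrt L)$. It follows that

$$K\le8\sqrt\kappa\,\ell+84\Big(L\ell\sum_i\delta_i^2\Big)^{1/2}\le9\sqrt\kappa\,\ell+1764\,\frac L{\sqrt\kappa}\sum_i\delta_i^2$$

So $E_K>2^{-\ell}E_0$ forces either this bound or $K<2\sum_i\delta_i$. By (26), both are excluded by (24) when $C$ is large enough. ∎

Under the hypotheses of Theorem 5, the condition number of $\hat A$ is at most $\hat\kappa=\kappa\exp(2V)$, by (10). The Chebyshev bound for the conjugate gradient method (Ref. 19), together with (12), gives

$$E_K\le4(1+\omega)\left(\frac{\sqrt{\hat\kappa}-1}{\sqrt{\hat\kappa}+1}\right)^{2K}E_0$$

For fixed $\mu$ and $L$, we have $\hat\kappa\to\kappa$ as $\omega\to0$, uniformly in $K$ and $n$. The classical convergence factor is thus recovered as the starting point approaches the minimum.

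## CONCLUDING REMARKS

The equivalence of Reference 1 is the constant-Hessian case of Theorem 2. Under (1) with bounded $\chi$ and initial matrix $I/L$, Theorem 4 shows that the Davidon method with exact searches also keeps the $\sqrt\kappa$ order of the conjugate gradient method. The same holds for BFGS with Wolfe searches. Neither restarts nor a starting point close to the minimum are needed.

The conjugate gradient method in Theorem 2 acts on the associated quadratic $\hat f$. Nothing is asserted about formula (5) applied directly to $f$, or about the Davidon update with inexact searches. The constants and the powers of $\chi$ and $\omega$ are not claimed to be the best possible.

In Case E, the second term of (19) vanishes for a quadratic but otherwise grows with the scale of the initial matrix. Whether that growth is necessary is left open.
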